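# Leader-Follower MDPs with Any Number of Followers: Mixed Equilibria, Population-Free State Aggregation and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Leader-Follower Markov Decision Process (LF-MDP), a leader sets the incentives of $n$ followers who play a stochastic game. For substitutable followers with $k$ individual states, Sabbadin and Viet gave a solution method polynomial in $n$. Its guarantee requires a deterministic equilibrium in every game it meets, and they left approximability open. We prove three results, for fixed $k$. First, without that requirement, an $\varepsilon$-equilibrium can be computed in time polynomial in $n$, the horizon $H$, the numbers of actions and $\log(1/\varepsilon)$. Second, and mainly, $n$ can be removed from the planning time. If the model is described by polynomial inequalities of total size $D$, then in time $(D/\varepsilon)^{2^{O(H)}}$ we compute one policy that is an $\varepsilon$-equilibrium from every state, at every time, for every $n$. Executing it takes time polynomial in its size and in $\log n$. No continuity, uniqueness or public randomization is assumed. Third, the exponent $2^{\Theta(H)}$ is unavoidable for policies described by polynomial inequalities, already with eight states and two actions.

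## 1 Introduction

An LF-MDP [18] models an authority that influences selfish agents through their rewards. A typical example is an association that subsidizes disease control by farmers. Such populations are large, so the central computational question is how the cost of finding an equilibrium depends on the number $n$ of followers.

Sabbadin and Viet [16] showed that substitutable followers can be summarized by the number of followers in each state, and derived an algorithm polynomial in $n$. It has two limitations:

- **Mixed equilibria.** Followers in the same state are made to take the same action. When a stage game calls for randomization, the output has no guarantee.
- **Large populations.** There are of order $n^{k-1}$ count vectors. Grouping them on a grid reduces this number, again without a guarantee.

The second limitation is the harder one. Equilibrium values can jump as functions of the counts, even for affine data. Near a jump, fluctuations of order $\sqrt n$ matter and a single follower may be pivotal. We will see that refining the grid does not help.

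After presenting the model in Section 2, we remove the first limitation in Section 3 (Theorem 1), by combining classical tools. Section 4 contains the main result (Theorem 2), a state aggregation with a guarantee whose size and construction time do not depend on $n$. It also contains the lower bound (Theorem 3) and the comparison with earlier work. Section 5 applies the results to the disease control model of [16].

## 2 The LF-MDP model with substitutable followers

### 2.1 Definitions

#### 2.1.1 States, actions and dynamics

Each follower has a state in $[k]=\{1,\dots,k\}$ and an action in $[p]$. The leader has an action in $[m]$. The *count vector* $c\in\mathbb N^k$ gives the number of followers in each state, so $n=\sum_h c_h\ge1$. State $h$ is *occupied* if $c_h\ge1$.

At each time $t\in[H]$ the leader announces an action $\ell$, and the followers then act simultaneously.

- A follower in state $h$ who plays $a$ receives $r^F_t(h,c,\ell,a)$. It moves to $h'$ with probability $P_t(h'\mid h,c,a)$, independently of the others.
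- The leader receives $r^L_t(\ell,N)$, where $N_{ha}$ is the number of followers in state $h$ who play $a$.

Rewards are scaled to $[0,1]$. This product form of the transitions is the one used for the polynomial bound in [16, Section 3.1.3]. Throughout, $k$ is a constant and the requested accuracy is $\varepsilon\in(0,1]$.

#### 2.1.2 Equilibrium policies

**Definition 1 ($\varepsilon$-equilibrium)** *An anonymous policy specifies a leader action $\delta^L_t(c)$ and distributions $\delta^F_t(\cdot\mid h,c,\ell)$ from which the followers draw their actions independently. It is an $\varepsilon$-equilibrium if, starting from any time and any state:*

- *the leader cannot gain more than $\varepsilon$ in expected total reward by deviating;*
- *after any current action of the leader, no follower can gain more than $\varepsilon$ by deviating alone.*

Deviations may be randomized and history-dependent. A $0$-equilibrium is an equilibrium joint policy in the sense of [16, Definition 1].

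### 2.2 Backward induction

#### 2.2.1 Stage games

Fix $t$, $\ell$ and continuation values $W_{t+1}=(W^1_{t+1},\dots,W^k_{t+1},W^L_{t+1})$. These are functions of the count vector with values in $[0,H-t]$.

A *menu* is a map $\alpha:[k]\times[k]\to[p]$. Let $\mathcal X$ be the set of $k\times k$ stochastic matrices. Under $(\alpha,x)$, with $x\in\mathcal X$, a follower in state $h$ draws $j$ with probability $x_{hj}$ and plays $\alpha(h,j)$. The resulting transition matrix is

$$Q_{hh'}=\sum_j x_{hj}\,P_t(h'\mid h,c,\alpha(h,j)).$$

Let $Y(c,Q)$ be a random $k\times k$ matrix with independent rows, where row $h$ is multinomial with $c_h$ trials and probabilities $Q_{h\cdot}$. Let $\bar Y(c,Q)$ be its vector of column sums. Put $N_\alpha(Y)_{ha}=\sum_{j:\alpha(h,j)=a}Y_{hj}$, and let $e_h$ be the $h$-th unit vector.

The payoff of one follower who plays $a$ in an occupied state $h$, and the payoff of the leader, are

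$$u_{h,a}(c,x)=r^F_t(h,c,\ell,a)+\sum_{h'}P_t(h'\mid h,c,a)\;\mathbb E\,W^{h'}_{t+1}\big(e_{h'}+\bar Y(c-e_h,Q)\big),\tag{1}$$

$$u_L(c,x)=\mathbb E\,r^L_t\big(\ell,N_\alpha(Y(c,x))\big)+\mathbb E\,W^L_{t+1}\big(\bar Y(c,Q)\big).\tag{2}$$

Equation (1) describes a deviation by a single follower. In the reduced $k$-player games of [16], all followers of a state change action together.

**Proposition 1 (Menus suffice)** *For every $c$ there are $\alpha$ and $x$ such that*

$$u_{h,\alpha(h,j)}(c,x)=\max_a u_{h,a}(c,x)\quad\text{for all occupied }h\text{ and all }j.\tag{3}$$

*Moreover, changing each row of $x$ by at most $\beta$ in total variation changes (1) and (2) by at most $nH\beta$.*

**Proof:** A finite game has an equilibrium invariant under its symmetries [14]. So the $n$-follower stage game has an equilibrium in which all followers in state $h$ use the same mixed action $y_h$.

The vector $\sum_a y_h(a)P_t(\cdot\mid h,c,a)$ is a convex combination of points in an affine space of dimension $k-1$. By Carathéodory's theorem, it is also obtained by mixing $k$ actions from the support of $y_h$, with repetitions allowed. This defines $\alpha(h,\cdot)$ and row $h$ of $x$. The payoffs (1) depend on the other followers' behavior only through these vectors. They are therefore unchanged, and (3) holds.

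For the last claim, couple the followers' draws so that they all agree with probability at least $1-n\beta$. Payoffs lie in $[0,H]$. □

#### 2.2.2 Accumulation of errors

**Proposition 2 (Verification)** *Let $W_{H+1}=0$. Suppose each $(t,c,\ell)$ is assigned a pair $(\alpha,x)$ and a vector $w=(w^1,\dots,w^k,w^L)$ such that, for all occupied $h$ and all $a,j$,*

$$u_{h,a}\le w^h+\gamma,\qquad u_{h,\alpha(h,j)}\ge w^h-\gamma,\qquad |u_L-w^L|\le\gamma.\tag{4}$$

*Suppose $\delta^L_t(c)$ maximizes $w^L$ over $\ell$, and $W_t(c)$ is the corresponding vector $w$. Then the resulting policy is a $2H\gamma$-equilibrium, and its values are within $H\gamma$ of $W_t$.*

**Proof:** Put $\gamma_t=(H-t+1)\gamma$. We show by backward induction that, when the others conform, an agent obtains from time $t$ at least its component of $W_t$ minus $\gamma_t$ by conforming, and at most that component plus $\gamma_t$ by any policy.

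The others' policies are Markovian, so the bounds for $t+1$ apply after every history. For a follower, the first two inequalities in (4) then give the bounds $w^h\pm\gamma_t$ after every $\ell$. For the leader, the third gives the bounds $w^L\pm\gamma_t$ for each $\ell$, and $\delta^L_t(c)$ maximizes $w^L$. □

### 2.3 Computational tools

A *formula* is a Boolean combination of polynomial equations and inequalities. Its size counts rational coefficients in binary and exponents in unary. We use three standard results, valid when the total number of variables is bounded by a constant [1, Chapters 11, 13 and 14].

- **(A1)** Quantifiers over the reals can be eliminated from a formula in polynomial time. In particular, satisfiability can be decided in polynomial time.
- **(A2)** The sign vectors taken by a finite list of polynomials can be enumerated in polynomial time.
- **(A3)** For a formula with real coefficients, one can decide satisfiability and find a solution with polynomially many arithmetic operations, comparisons and extractions of real roots of univariate polynomials.

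Given a formula defining a nonempty subset of $\mathcal X$, bisection with (A1) finds a dyadic box in $[0,1]^{k\times k}$ of side $2^{-b}$ that meets the set. Take its lower corner in the first $k-1$ columns and complete each row to sum to one. This gives the following.

- **(A4)** In deterministic time polynomial in the formula size and $\log(1/\beta)$, one can find a dyadic $x'\in\mathcal X$ whose rows are within total variation $\beta$ of those of some point of the set.

## 3 Polynomial time without deterministic equilibria

**Theorem 1** *Suppose the rewards and transition probabilities are arbitrary rationals of at most $B$ bits, available by look-up.*

1. *An $\varepsilon$-equilibrium can be computed in time polynomial in $n,m,p,H,B$ and $\log(1/\varepsilon)$.*
2. *The output is exact if every stage game met has a pure equilibrium in which followers in the same state act alike.*
3. *An exact equilibrium can always be computed with polynomially many of the real operations listed in (A3).*

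**Proof:** Proceed backward in $t$, and treat each of the at most $m(n+1)^{k-1}$ pairs $(c,\ell)$. For each of the $p^{k^2}$ menus, (1) and (2) are polynomials of degree at most $n$ in the $k^2$ entries of $x$. They can be expanded by summing over at most $(n+1)^{k^2}$ values of $Y$.

First test (3) on the menus with one action per state, using a fixed $0/1$ matrix $x$. If none passes, find by (A1) a menu for which (3) is solvable. One exists by Proposition 1. Then apply (A4) with $\beta=\varepsilon/(4nH^2)$.

At the matrix obtained, set $w^h=\max_a u_{h,a}$ and $w^L=u_L$, with $w^h=0$ for unoccupied $h$. By Proposition 1, condition (4) holds with $\gamma=2nH\beta=\varepsilon/(2H)$. If the first test always succeeds, it holds with $\gamma=0$. Proposition 2 gives the guarantees in parts 1 and 2.

It remains to bound bit lengths. Let $R$ be the product of the denominator $2^b$ used in (A4) and the denominators of the polynomially many data that are read. By (1) and (2), all values of $W_t$ are multiples of $R^{-(n+1)(H-t+1)}$. They therefore have polynomial length.

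For part 3, use (A3) in place of (A1) and (A4). □

## 4 State aggregation with a guarantee

### 4.1 Grids do not suffice

The aggregation of [16] divides the range of each count into $K$ equal intervals, treating the extreme counts separately. Policies are constant on the resulting cells.

**Proposition 3** *There is a model with $k=m=p=H=2$, constant transition probabilities and rewards affine in $c/n$, with the following property. For every $K$ and all large $n$, no anonymous policy that is constant on these cells is a $1/5$-equilibrium.*

**Proof:** Name the states and actions $0$ and $1$. At time 1 there are no rewards. Followers in state 1 stay there, and those in state 0 move to the state named by their action. At time 2 a follower receives 1 if its state equals $\ell$, and 0 otherwise. The leader receives the fraction of followers whose state differs from $\ell$.

Suppose a $1/5$-equilibrium is constant while $c_1/n$ stays in any interval $(i/K,(i+1)/K)$. Replacing $K$ by $10K$, we may assume $K\ge10$. At time 2, $\ell=1$ requires $c_1/n\le0.6$, and $\ell=0$ requires $c_1/n\ge0.4$.

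Let $q$ be the probability of moving at time 1 when $\mu=c_1/n\in(0,1/K)$. The next fraction in state 1 concentrates at $y=\mu+(1-\mu)q$. If $q>3/4$, the leader plays 0 with probability $1-o(1)$, and a follower gains $q-o(1)$ by staying. Hence $q\le3/4$.

As $\mu$ varies, $y$ then sweeps an interval of length at least $1/(4K)$. For large $n$ we can choose $\mu$ so that $y$ is at least $1/(20K)$ away from all multiples of $1/K$. With probability $1-o(1)$ the leader then plays one fixed $\ell$, whatever a single follower does.

If $\ell=1$, moving gains $1-q-o(1)\ge0.4-o(1)$, since $q\le y$. If $\ell=0$, staying gains $q-o(1)\ge0.3-o(1)$, since $q\ge y-\mu$. Both cases are contradictions. □

### 4.2 Semialgebraic aggregation

We will instead let backward induction generate the cells, and let the followers' mixing probabilities vary within a cell. A function is *semialgebraic* if its graph is defined by a formula.

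**Definition 2** *A model is semialgebraic if each of $P_t(h'\mid h,\cdot,a)$, $r^F_t(h,\cdot,\ell,a)$ and $r^L_t(\ell,\cdot)$ is the restriction to integer points of a given semialgebraic function from $\mathbb R^k$ (or $\mathbb R^{k\times p}$) to $[0,1]$. Its size $D\ge\max(2,m,p,H)$ is the total size of the formulas.*

This allows polynomials, quotients, minima, thresholds and majority rules. Since $n=\sum_hc_h$, one description defines a game for every population size. The data may depend both on the fractions $c_h/n$ and on absolute counts, for instance on whether exactly one herd is infected.

**Definition 3** *A step function on $\mathbb R^d$ is given by finitely many formulas that partition $\mathbb R^d$, each with a rational value. Its size is the total size of these formulas and values.*

With a bounded number of variables, the following operations produce step functions in polynomial time.

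- **Substitution** of semialgebraic functions into a step function. This follows from (A1).
- **Combination** of any number of step functions by a polynomial-time rule on their values, such as an average or a maximum. This follows from (A2), applied to all polynomials involved.
- **Rounding** of a $[0,1]$-valued semialgebraic function to multiples of $1/J$. This follows from (A1), and the time is polynomial in $J$.

We also use the following *line property*: on any line, a step function of size $S$ is constant on each of at most $2S+1$ intervals that partition the line, some of them points. Indeed, those of its polynomials that do not vanish identically on the line have at most $S$ roots there in total.

### 4.3 Transitions in the aggregated model

The obstacle is that the expectations in (1) and (2) have degree growing with $n$. We now approximate them by step functions, uniformly in $n$. The *Kolmogorov distance* between two laws on $\mathbb R$ is the supremum distance between their distribution functions.

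**Proposition 4 (Binomial quadrature)** *In time polynomial in $J$ one can construct semialgebraic functions $b_1,\dots,b_J:\mathbb R^2\to\mathbb R$ with the following property. For all $\nu\in\mathbb N$ and $q\in[0,1]$, the uniform law on the list $b_1(\nu,q),\dots,b_J(\nu,q)$ is within Kolmogorov distance $3/J$ of $\mathrm{Bin}(\nu,q)$.*

**Proof:** We use three facts.

- Any law is within Kolmogorov distance $1/(2J)$ of the uniform law on its quantiles of orders $(j-\frac12)/J$, $j\in[J]$.
- A binomial variable with standard deviation $\sigma>0$, once standardized, is within Kolmogorov distance $1/\sigma$ of the standard normal law (Berry–Esseen [9]).
- $\mathrm{Bin}(\nu,q)$ is within total variation $\nu q^2$ of $\mathrm{Poisson}(\nu q)$ (Le Cam [13]).

Put $\sigma^2=\nu q(1-q)$.

*Case $\sigma\ge J$.* Let $g_1,\dots,g_J$ be the quantiles of the standardized $\mathrm{Bin}(4J^2,1/2)$. This binomial has standard deviation $J$, so the $g_j$ are rational. Set $b_j=\nu q+\sigma g_j$. Comparing both binomials with the normal law bounds the error by $1/J+1/J+1/(2J)$.

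*Case $\sigma<J$ and $q\le1/2$.* Then $\lambda=\nu q<2J^2$. Put $M=8J^5$. If $\nu>M$, replace $(\nu,q)$ by $(M,\lambda/M)$. Both binomials are within $\lambda^2/M\le1/(2J)$ of $\mathrm{Poisson}(\lambda)$, so this costs at most $1/J$.

There are now at most $M$ trials. Round the success probability down to a multiple of $1/(JM)$, at a further cost of at most $1/J$. Let the $b_j$ be the quantiles of the resulting binomial. At most $(M+1)(JM+1)$ binomials can result. Their quantiles can be tabulated in polynomial time, and a short formula in $(\nu,q)$ selects each of them.

*Case $\sigma<J$ and $q>1/2$.* Set $b_j(\nu,q)=\nu-b_j(\nu,1-q)$.

At real arguments not covered by these rules, set $b_j=0$. □

**Proposition 5 (Expectations of step functions)** *Let $F:\mathbb R^{k\times k}\to[0,H]$ be a step function and $\eta\in(0,1]$. In time polynomial in the size of $F$ and in $H/\eta$, one can construct a step function $G$ with values in $[0,H]$ such that*

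$$\big|G(c,Q)-\mathbb E\,F(Y(c,Q))\big|\le\eta\qquad\text{for all }c\in\mathbb N^k,\ Q\in\mathcal X.$$

**Proof:** List the entries of $Y$ row by row as $y_1,\dots,y_{k^2}$, and put $z_i=(c,Q,y_1,\dots,y_i)$. Given $z_{i-1}$, the entry $y_i=Y_{hh'}$ is binomial with parameters

$$\nu_i=c_h-\sum_{g<h'}Y_{hg},\qquad q_i=\frac{Q_{hh'}}{\sum_{g\ge h'}Q_{hg}},$$

where a quotient with zero denominator is 0. Both parameters are semialgebraic in $z_{i-1}$.

Start from $F_{k^2}(z_{k^2})=F(Y)$. Given the step function $F_i$, of size $S_i$, put $J=\lceil6k^2H(2S_i+1)/\eta\rceil$ and

$$F_{i-1}(z_{i-1})=\frac1J\sum_{j=1}^JF_i\big(z_{i-1},b_j(\nu_i,q_i)\big).$$

This is a step function with values in $[0,H]$, obtained in polynomial time by substitution and combination.

Fix a value of $z_{i-1}$ that has positive probability. By the line property, $F_i(z_{i-1},\cdot)$ is constant on each of at most $2S_i+1$ intervals. By Proposition 4, the binomial law and the quadrature give each interval the same mass up to $6/J$. Therefore

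$$\big|F_{i-1}(z_{i-1})-\mathbb E[F_i(z_i)\mid z_{i-1}]\big|\le\frac{6H(2S_i+1)}J\le\frac\eta{k^2}.$$

This argument does not require the nodes $b_j$ to be integers or to lie in $[0,\nu_i]$.

Take expectations, sum over $i$, and let $G=F_0$. There are $k^2$ rounds, a constant number, so the total time is polynomial. □

### 4.4 One policy for all population sizes

**Theorem 2 (Main result)** *For each $k$ there is a constant $C$ with the following property. Given a semialgebraic model of size $D$ and an accuracy $\varepsilon$, a deterministic algorithm running in time $(D/\varepsilon)^{C^H}$ outputs a description of one anonymous policy such that:*

1. *The policy is an $\varepsilon$-equilibrium for every $n\ge1$.*
2. *The leader's action and the followers' menus are step functions of $c$. So are estimates of all agents' values, accurate to $\varepsilon/2$.*
3. *For any $(t,c,\ell)$, the leader's action and the followers' probabilities, which are rational, can be computed in time polynomial in the description size and $\log n$.*

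For fixed $k$ and $H$, this is a fully polynomial approximation scheme with $n$ written in binary.

**Proof:** Put $\eta=1/\lceil8H/\varepsilon\rceil$ and $W_{H+1}=0$. Suppose the components of $W_{t+1}$ are step functions on $\mathbb R^k$ with values in $[0,H-t]$. Let $\Gamma_t$ be the set of multiples of $\eta$ in $[0,H-t+1]$.

*Step 1: approximate payoffs.* For each $\ell$ and $\alpha$, we construct step functions $\tilde u_{h,a}$ and $\tilde u_L$ of $(c,x)$, with values in $\Gamma_t$, such that

$$|\tilde u_{h,a}-u_{h,a}|\le\eta,\qquad|\tilde u_L-u_L|\le\eta\tag{5}$$

for all count vectors $c$, occupied $h$ and $x\in\mathcal X$.

Round $r^F_t$ and $r^L_t(\ell,N_\alpha(\cdot))$ to accuracy $\eta/8$. The latter is a function of only $k^2$ variables. Apply Proposition 5 with accuracy $\eta/8$ to each expectation in (1) and (2). Then substitute the exact semialgebraic arguments $(c-e_h,Q)$, $(c,x)$ or $(c,Q)$. In particular, the probabilities inside $Q$ are not rounded.

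Round only the factors $P_t(h'\mid h,c,a)$ standing outside the expectations in (1), to accuracy $\eta/(8kH)$. Combining these step functions gives error at most $3\eta/8$. Rounding to the nearest point of $\Gamma_t$ gives (5).

*Step 2: approximate stage equilibria.* A *label* is a pair $(\alpha,w)$ with $w\in\Gamma_t^{k+1}$. There are at most $p^{k^2}(H/\eta+1)^{k+1}$ labels.

For each $\ell$ and each label, let $X_{\ell,\alpha,w}$ be the set of $(c,x)\in\mathbb R^k\times\mathcal X$ such that $\tilde u_L=w^L$ and, for every $h$ with $c_h\ge1$,

$$\max_a\tilde u_{h,a}=w^h,\qquad\tilde u_{h,\alpha(h,j)}\ge w^h-2\eta\quad\text{for all }j.\tag{6}$$

Write a formula for this set. By (A1), compute a formula for its projection onto the $c$ coordinates.

For each $\ell$, these projections cover all count vectors of all population sizes. Indeed, Proposition 1 gives a pair $(\alpha,x)$ satisfying (3). By (5), this pair satisfies (6) with $w^h=\max_a\tilde u_{h,a}$.

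*Step 3: the leader's choice.* Order the labels. Assign to $(c,\ell)$ the first label whose projection contains $c$. At real points with no such label, use the first label overall. Let $\delta^L_t(c)$ be the first $\ell$ that maximizes $w^L$, and let $W_t(c)$ be the corresponding $w$. These are combinations of the indicators of the projections, hence step functions. This continues the induction.

*Step 4: execution.* Given $(t,c,\ell)$, evaluate the formulas to find the assigned label. The set $\{x:(c,x)\in X_{\ell,\alpha,w}\}$ is nonempty, and its formula has size polynomial in the description size and $\log n$. Apply (A4) to it with $\beta=\eta/(nH)$. The followers play $(\alpha,x')$, where $x'$ is the result. The procedure is deterministic, so they all obtain the same $x'$.

*Step 5: correctness.* By Proposition 1, the true payoffs at $x'$ are within $\eta$ of those at some $x$ with $(c,x)\in X_{\ell,\alpha,w}$. Together with (5) and (6), this gives (4) with $\gamma=4\eta$. Proposition 2 now applies for every $n$, and $2H\gamma=8H\eta\le\varepsilon$.

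*Step 6: running time.* The number of variables in every operation is bounded in terms of $k$ alone. Let $T_t$ bound the time spent at stage $t$, and hence the size of $W_t$. Then $T_t\le(T_{t+1}+D/\varepsilon)^{C_0}$ for a constant $C_0=C_0(k)$. Iterating $H$ times gives the stated bound. □

### 4.5 The dependence on the horizon is necessary

The next construction makes the equilibrium compute exponentially many iterates of a zigzag map. Reusing three variables to double an iteration count is the device behind the lower bounds for quantifier elimination in [3, 8]. Here incentives take the place of quantifiers.

**Theorem 3** *Let $H,s\ge2$ and $\varepsilon=4^{-H-1}$. There is a semialgebraic model with $k=8$, $m=p=2$ and size $D=O(H+s\log s)$ with the following property. For all large $n\equiv1\pmod 3$, in every anonymous $\varepsilon$-equilibrium, $\delta^L_1$ changes value at least $s^{2^{H-2}}$ times along a line of count vectors. Any step function representing it therefore has size at least $\frac12s^{2^{H-2}}$.*

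For fixed $H$ and growing $s$, this size is at least $D^{2^{H-2}-o(1)}$. So the exponent in Theorem 2 must be exponential in $H$.

**Proof:** *The model.* A follower's state consists of a bit and a group, which is one of $\mathsf A,\mathsf B,\mathsf C$ and "coin". Actions are $0$ and $1$. We consider only count vectors with $\nu$ followers in each of $\mathsf A,\mathsf B,\mathsf C$ and one coin follower. The dynamics will preserve this.

The three large groups have the roles (source, target, free). These are $(\mathsf A,\mathsf C,\mathsf B)$ if the coin bit is 0, and $(\mathsf C,\mathsf B,\mathsf A)$ if it is 1. At each transition:

- source followers join $\mathsf A$ and target followers join $\mathsf B$, keeping their bits;
- each free follower joins $\mathsf C$, and its new bit equals its action with probability $3/4$;
- the coin follower draws a uniform bit.

Let $\xi$ and $\zeta$ be the fractions of ones in the source and the target. Let $\omega$ be the fraction of ones among the new bits of the free followers. One transition has the following effect.

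| New coin | Source becomes | Target becomes | Free becomes | New $(\xi,\zeta)$ |
|---|---|---|---|---|
| 0 | source | free | target | $(\xi,\omega)$ |
| 1 | free | target | source | $(\omega,\zeta)$ |

If $\bar a$ is the free followers' average probability of playing 1, then $\mathbb E\omega=1/4+\bar a/2$. By Chebyshev's inequality, $\omega$ concentrates at this mean.

Let $I=[3/8,5/8]$. Let $f:[0,1]\to I$ be continuous, constant on either side of $I$, and map each of $s$ equal subintervals of $I$ affinely onto $I$. Put $f_0=f$ and $f_{j+1}=f_j\circ f_j$. Then $f_j$ takes the values $3/8$ and $5/8$ alternately at $s^{2^j}+1$ points of $I$.

Followers are paid only at time $H$. A target follower then receives 1 if its bit equals the indicator of $\zeta<f(\xi)$. The leader is paid only at time 1, and receives $1/n$ times the number of free followers who play $\ell$. All other rewards are zero. The model has the stated size.

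Fix an anonymous $\varepsilon$-equilibrium. Below, $o(1)$ refers to $\nu\to\infty$ with $H,s$ fixed, uniformly over equilibria, count vectors and leader actions.

For a role $\rho$, let $d^\rho_j(c)$ be the value at time $H-j$ of a follower in that role with bit 1, minus the value of one with bit 0. Both values are taken at the same $c$. Set $d^\rho_j(c)=0$ if either bit is absent from the role.

*Step 1: incentives.* Consider time $H-j-1$, after any leader action, and let $c'$ be the next count vector. A free follower's new bit can be generated as a fair coin with probability $1/2$, and as its action otherwise. With probability $1-o(1)$, at least $\nu/4$ of the other free followers use a fair coin.

The total variation distance between $\mathrm{Bin}(M,1/2)$ and its shift by one equals its largest atom, which tends to 0 as $M\to\infty$. Hence fixing one free follower's new bit changes the law of $c'$ by $o(1)$ in total variation.

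Let $U_b$ be the expected value of state $(\mathsf C,b)$ at $c'$, counted as 0 if that state is unoccupied. Any free follower who plays $a$ and then conforms obtains

$$\tfrac34U_a+\tfrac14U_{1-a}+o(1).$$

Every free follower's value is thus within $\varepsilon+o(1)$ below the same maximum. So $|d^{\rm free}_{j+1}|\le2\varepsilon$ for large $\nu$.

We have $d^{\rm free}_0=d^{\rm source}_0=0$. By the table, $d^{\rm source}_{j+1}$ is an average of values of $d^{\rm source}_j$ and $d^{\rm free}_j$. So both differences are always at most $2\varepsilon$ in absolute value.

Let $\Lambda=(U_1-U_0)/2+o(1)$ be a free follower's advantage of action 1 over action 0. Write $\mathbb E_b$ for expectation given that the new coin is $b$. Both bits occur in $\mathsf C$ with probability $1-o(1)$, so the table gives

$$\big|\Lambda-\tfrac14\mathbb E_0\,d^{\rm target}_j(c')\big|\le\varepsilon/2+o(1).\tag{7}$$

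After the leader's prescribed action, it also gives

$$\big|d^{\rm target}_{j+1}(c)-\tfrac12\mathbb E_1\,d^{\rm target}_j(c')\big|\le\varepsilon.\tag{8}$$

*Step 2: the equilibrium iterates $f$.* We prove two statements for $0\le j\le H-2$. In this range $\varepsilon\le4^{-j}/64$.

- $(\mathrm P_j)$ For each $\theta>0$ and all large $\nu$: if $0<\zeta<1$ and $|f_j(\xi)-\zeta|\ge\theta$, then $d^{\rm target}_j$ has the sign of $f_j(\xi)-\zeta$ and absolute value at least $4^{-j}$.
- $(\mathrm R_j)$ At time $H-j-1$, after either leader action, $\mathbb E\omega=f_j(\xi)+o(1)$.

Statement $(\mathrm P_0)$ follows from the final rewards.

Assume $(\mathrm P_j)$. Fix $\theta>0$ and suppose $\mathbb E\omega\le f_j(\xi)-\theta$. With probability $1-o(1)$ we have $0<\omega\le f_j(\xi)-\theta/2$. By (7), for large $\nu$,

$$\Lambda\ge4^{-j}/4-\varepsilon/2-o(1)\ge4^{-j}/5.$$

Since $\mathbb E\omega\le5/8$, we have $\bar a\le3/4$. So some free follower plays 0 with probability at least $1/4$. By playing 1 it gains at least $4^{-j}/20>\varepsilon$, a contradiction. The case $\mathbb E\omega\ge f_j(\xi)+\theta$ is symmetric. This proves $(\mathrm R_j)$.

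By $(\mathrm R_j)$ and the uniform continuity of $f_j$, the difference $f_j(\omega)-f_{j+1}(\xi)$ tends to 0 in probability. Suppose $0<\zeta<1$ and $|f_{j+1}(\xi)-\zeta|\ge\theta$. Apply $(\mathrm P_j)$ with $\theta/2$ to the new pair $(\omega,\zeta)$ in (8). Then $d^{\rm target}_{j+1}$ has the required sign, and its absolute value is at least $4^{-j}/2-\varepsilon-o(1)\ge4^{-j-1}$. This proves $(\mathrm P_{j+1})$.

*Step 3: the leader's first action.* By $(\mathrm R_{H-2})$, at time 1 we have $\bar a=2f_{H-2}(\xi)-1/2+o(1)$ after either action.

If $\xi$ is within $1/\nu$ of a point where $f_{H-2}=5/8$, the leader obtains $1/4+o(1)$ from action 1 and $1/12+o(1)$ from action 0. It must therefore play 1. Near a point where $f_{H-2}=3/8$, it must play 0.

Varying only the number of ones in the source traces a line of count vectors with at least $s^{2^{H-2}}$ changes of action. The size bound follows from the line property. □

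### 4.6 Connection with anonymous games and mean-field games

**Static games.** Papadimitriou and Roughgarden [15] solved symmetric one-shot games with few actions through the first-order theory of the reals. Backward induction with approximate stage equilibria is due to Kearns, Mansour and Singh [11]. Theorem 1 combines these two ideas with the count vectors of [16] and with Carathéodory's theorem.

Daskalakis et al. [7] gave an FPTAS for one-shot anonymous games with boundedly many types and actions. Separating large from small variance, as in Proposition 4, follows the work of Daskalakis and Papadimitriou [6]. These algorithms take time polynomial in $n$. When each player has its own payoff function, Cheng and Liu [4] have recently and independently ruled out an FPTAS, under hardness assumptions on PPAD.

**Mean-field games.** Mean-field equilibria give policies independent of $n$. Their standard guarantees require continuity, a large population and a prescribed initial distribution [17, 19].

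Two works are closer to Theorem 2. Cui et al. [5] study a major player and policies that depend on the empirical distribution. Their finite-population guarantee assumes Lipschitz data and an equilibrium in Lipschitz policies, whose existence they leave open. Höfer, Soner and Yılmaz [10] prove convergence of Markov perfect equilibria to a mean-field limit, for Lipschitz, strongly convex costs and short horizons. Theorem 2 uses no limit game and assumes a semialgebraic description instead. We know of no earlier guarantee from every state, with planning time independent of $n$, that dispenses with such regularity assumptions.

**Definability.** Semialgebraic and o-minimal methods are well established for stochastic games with a fixed set of players [2]. Approximating volumes of definable sets by finite averages appears in Koiran [12]. Proposition 5 is an analogue for multinomial laws, uniform in the number of trials.

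Table 1 summarizes the comparison with [16].

**Table 1.** Guarantees and costs, for fixed $k$.

| | Hypothesis | Guarantee | Planning cost |
|---|---|---|---|
| Reduced model [16] | deterministic stage equilibria | exact | polynomial in $n$ |
| Grid aggregation [16] | none | none | polynomial in $n$ |
| Theorem 1 | none | $\varepsilon$-equilibrium | polynomial in $n,H,\log(1/\varepsilon)$ |
| Theorem 2 | semialgebraic data | $\varepsilon$-equilibrium for all $n$ | $(D/\varepsilon)^{2^{O(H)}}$, independent of $n$ |

## 5 Application to disease control

The case study of [16] concerns Porcine Reproductive and Respiratory Syndrome. It has $k=5$ herd states and at most two actions per agent. The probability of infection is

$$\beta_{\rm out}+\frac{\sum_h\beta(h)\,c_h}{\sum_hc_h},$$

multiplied by a constant for protected herds. The other transition parameters are constant. Take rational parameters, measure rewards per herd, and replace any unavailable action by a copy of an available one. The model is then semialgebraic.

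Theorem 1 solves it for all such parameters, whether or not deterministic equilibria exist. Theorem 2 produces one subsidy policy and one farmer policy that form an $\varepsilon$-equilibrium for any number of herds.

Other infection laws can be handled by approximation.

**Proposition 6** *Consider two models with $n$ followers whose rewards differ by at most $\gamma$ and whose individual transition laws differ by at most $\gamma/(nH)$ in total variation. An $\varepsilon$-equilibrium of one is an $(\varepsilon+4H\gamma)$-equilibrium of the other.*

**Proof:** Under any joint policy, couple the at most $nH$ individual transitions. The trajectories coincide with probability at least $1-\gamma$, so the values differ by at most $2H\gamma$. Apply this to the equilibrium and to each deviation. □

For example, fix $k$, $H$ and $\beta$, and consider the infection probability $1-e^{-\beta c_h/n}$. A Taylor polynomial of degree $O(\log(2n/\varepsilon))$, clipped to $[0,1]$, achieves the required accuracy. Theorem 2 then gives an $\varepsilon$-equilibrium in time polynomial in $\log n$ and $1/\varepsilon$.

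## 6 Concluding remarks and open problems

For a fixed number of follower states, equilibria of LF-MDPs with substitutable followers can be approximated in polynomial time without any assumption on the stage games. For semialgebraic models, one finite computation handles all population sizes, at a cost whose exponent is necessarily exponential in the horizon.

These are complexity results. The constants from quantifier elimination are large, and we have not implemented the algorithms.

Two questions remain. Theorem 3 concerns explicit descriptions by formulas, so it does not exclude a faster procedure that computes actions only at visited states. It also uses a threshold reward, so Lipschitz models may admit a better dependence on $H$.

## References

[1] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[2] J. Bolte, S. Gaubert and G. Vigeral, 'Definable zero-sum stochastic games', *Mathematics of Operations Research*, **40**, (2015).

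[3] C. W. Brown and J. H. Davenport, 'The complexity of quantifier elimination and cylindrical algebraic decomposition', in *Proc. ISSAC*, (2007).

[4] Y. Cheng, 'Settling the complexity of computing approximate Nash equilibria in anonymous games', arXiv:2612.41106; Z. Liu, 'On the limits of anonymity in equilibrium computation', arXiv:2610.16848.

[5] K. Cui, G. Dayanıklı, M. Laurière, M. Geist, O. Pietquin and H. Koeppl, 'Learning discrete-time major-minor mean field games', in *Proc. AAAI*, (2024).

[6] C. Daskalakis and C. H. Papadimitriou, 'Approximate Nash equilibria in anonymous games', *Journal of Economic Theory*, **156**, (2015).

[7] C. Daskalakis, G. Schoenebeck, G. Valiant and P. Valiant, 'On the complexity of Nash equilibria of action-graph games', in *Proc. SODA*, (2009).

[8] J. H. Davenport and J. Heintz, 'Real quantifier elimination is doubly exponential', *Journal of Symbolic Computation*, **5**, (1988).

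[9] I. G. Shevtsova, 'An improvement of convergence rate estimates in the Lyapunov theorem', *Doklady Mathematics*, **82**, (2010).

[10] F. Höfer, H. M. Soner and A. Yılmaz, 'Markov perfect equilibria in discrete finite-player and mean-field games', arXiv:2507.04540, (2025).

[11] M. Kearns, Y. Mansour and S. Singh, 'Fast planning in stochastic games', in *Proc. UAI*, (2000).

[12] P. Koiran, 'Approximating the volume of definable sets', in *Proc. FOCS*, (1995).

[13] L. Le Cam, 'An approximation theorem for the Poisson binomial distribution', *Pacific Journal of Mathematics*, **10**, (1960).

[14] J. Nash, 'Non-cooperative games', *Annals of Mathematics*, **54**, (1951).

[15] C. H. Papadimitriou and T. Roughgarden, 'Computing equilibria in multi-player games', in *Proc. SODA*, (2005).

[16] R. Sabbadin and A.-F. Viet, 'Leader-follower MDP models with factored state space and many followers – followers abstraction, structured dynamics and state aggregation', in *Proc. ECAI*, (2016).

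[17] N. Saldi, T. Başar and M. Raginsky, 'Markov–Nash equilibria in mean-field games with discounted cost', *SIAM Journal on Control and Optimization*, **56**, (2018).

[18] K. Tharakunnel and S. Bhattacharyya, 'Leader-follower semi-Markov decision problems: theoretical framework and approximate solution', in *Proc. IEEE ADPRL*, (2007).

[19] B. Yardim, A. Goldman and N. He, 'When is mean-field reinforcement learning tractable and relevant?', arXiv:2402.05757, (2024).
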